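\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Personalized and Robust Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated-Clustering trains a model for each client from those gradients that lie near the client's own. Werner, He, Jordan, Jaggi and Karimireddy state a Byzantine-robust convergence rate for it on smooth non-convex losses. We give a short, self-contained proof of this rate. We decide once, before clustering begins, which gradients are stray. The clustering iteration is then a deterministic contraction whose error is governed by the number of strays. The original statement cannot be proved verbatim, because it is false for the printed clustering radius. We correct the radius, add no assumption on the losses, the noise or the attackers, and obtain the stated rate with an absolute constant, up to a term of order $1/T$.
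\end{abstract}

\section{Introduction}
In personalized federated learning, $N$ clients with losses $f_1,\dots,f_N$ exchange gradients, and each wants a model that suits its own loss. The clients fall into unknown clusters, and some are malicious. Werner et al.~\cite{werner} let each client filter the gradients $z_1,\dots,z_N$ it receives through the \emph{Threshold-Clustering} iteration
\begin{equation}\label{eq:update}
v_l=v_{l-1}+\frac1N\sum_{j=1}^N (z_j-v_{l-1})\,\one\big(\|z_j-v_{l-1}\|\le\tau\big),
\end{equation}
and take a descent step along the result. Their main theorem \cite[Theorem 3]{werner} bounds the convergence rate of this method. Two things make the analysis delicate: 1) the center $v_{l-1}$ depends on all the points, so the summands are dependent, and 2) the threshold is discontinuous, while the client's cluster may be a small minority. We handle both by taking no expectation until the iteration has finished.

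\subsection{Related Work}
\paragraph{Personalization via Clustering.}
The only argument we know for the theorem is the original one. Later work quotes it as a benchmark \cite{kiselman} or analyzes other algorithms under related assumptions \cite{hashemi,philippenko}. We therefore compare with \cite{werner}, using the numbering of its arXiv version.

\textbf{Similarities}: 1) We use the same algorithm and assumptions. 2) Our radius is modeled on the one in their appendix. 3) We borrow their device of applying the descent inequality both to the client's loss and to its cluster's average loss.
\textbf{Differences}: 1) They derive a mean-square recursion for every clustering step, and do so twice, with five lemmas for their Theorem 1 and seven for their Theorem 3. We need one estimate, resting on two deterministic lemmas. 2) Their Lemmas 4 and 11 treat the summands of \eqref{eq:update} as independent, appealing to a resampled variant of the algorithm. We use independence of the inputs only. 3) We turn collaboration off in rounds where it is unsafe. Turning it off according to true gradients also appears in \cite{philippenko}.

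\paragraph{Robustness.}
Rule \eqref{eq:update} is a variant of centered clipping \cite{karimireddy} and a damped form of mean shift \cite{cheng}. Closest to our contraction step is Wang et al.~\cite{wang}, who give a pathwise bound for the same iteration. They estimate the mean of an honest majority, and they reset the radius at each step from the current error. Here the radius stays fixed during the iteration, and the cluster may be a minority.

\paragraph{Standard Tools.}
Proving that a clustering iteration contracts under a deterministic condition on the data is familiar from Lloyd's algorithm \cite{kumar,lu}. The moment bounds for truncated means \cite{bubeck} and the treatment of gradients with relative error \cite{ajalloeian} are also standard. We prove what we need from each.

\subsection{Our Contributions}
\begin{itemize}
\item We show on small examples which parts of the original statement must change (Section~\ref{sec:failure}).
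\item We bound the error of Threshold-Clustering by counting stray points (Theorem~\ref{thm:cluster}). One bound covers both identical and heterogeneous clients.
\item We deduce the main theorem of \cite{werner} with a corrected radius, a weaker separation condition and an explicit lower-order term (Theorem~\ref{thm:main}). If the constant may depend on the problem instance, a fixed radius suffices (Theorem~\ref{thm:fixed}).
\end{itemize}

\section{The Existing Guarantee for Federated-Clustering}
\paragraph{Notation.}
Fix an honest client $i$. Let $\Cl$ be the set of honest clients in its cluster, and put
\[
n=|\Cl|,\qquad \delta=n/N,\qquad f=f_i,\qquad \bar f=\frac1n\sum_{j\in\Cl}f_j .
\]
A fixed set of at most $\beta N$ clients is malicious. Their messages are arbitrary and may depend on all honest messages. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $\E[Y;\mathcal E]$ for $\E[Y\one(\mathcal E)]$. The letter $c\le10^{-4}$ denotes a small absolute constant, fixed in Appendix~\ref{app:main}. A point is \emph{accepted} at a step of \eqref{eq:update} if its indicator equals one.

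\paragraph{Federated-Clustering.}
In round $t$, each honest client $j$ sends client $i$ a gradient $z_j=g_j(x_{t-1})$, averaged over a batch of $B$ samples. Client $i$ runs $l$ steps of \eqref{eq:update} from $v_0=z_i$, calls the output $u_t$, and sets $x_t=x_{t-1}-\eta u_t$. The assumptions, numbered as in \cite{werner}, hold for all $x$.
\begin{itemize}
\item \textbf{Assumption 4} (Similarity): $\|\nabla f_j(x)-\nabla\bar f(x)\|\le A\|\nabla\bar f(x)\|$ for $j\in\Cl$.
\item \textbf{Assumption 5} (Separation): $\|\nabla f_j(x)-\nabla f(x)\|^2\ge\Delta^2-D^2\|\nabla f(x)\|^2$ for honest $j\notin\Cl$.
\item \textbf{Assumption 6} (Variance): Given the past, honest sample gradients are independent and unbiased, with variance at most $\sigma^2$. Hence $\E\|g_j(x)-\nabla f_j(x)\|^2\le\rho^2:=\sigma^2/B$.
\item \textbf{Assumption 7} (Smoothness): Each honest $\nabla f_j$ is $L$-Lipschitz.
\end{itemize}
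As in \cite{werner}, the losses are bounded below. Put $F=f(x_0)-\inf f+A^2(\bar f(x_0)-\inf\bar f)$ and
\[
R_T=\frac1T\sum_{t=1}^T\E\|\nabla f(x_{t-1})\|^2,\qquad
V=\max(1,A^2)\Big(\frac{\sigma^2}{n}+\frac{\sigma^3}{\Delta}+\beta\sigma\Delta\Big).
\]

\paragraph{The claim.}
Theorem 3 of \cite{werner} assumes $\max(1,A^4)\max(1,D^2)\sigma\le c\delta\Delta$, a batch size $B\gtrsim VT$, and
\begin{equation}\label{eq:params}
\beta\le c\delta,\qquad \eta\le\frac1L,\qquad l\ge\max\Big\{1,\frac{\log(\sigma/(\sqrt B\Delta))}{\log(1-\delta/2)}\Big\}.
\end{equation}
For a radius $\tau$ of order $\sqrt{\delta\sigma\Delta}$, it concludes that
\begin{equation}\label{eq:claim}
R_T\lesssim\sqrt{V/T}.
\end{equation}
A term $F/(\eta T)$ is dropped at the end of that proof, so \eqref{eq:claim} must be read either for large $T$ or with a constant depending on the instance. We treat both readings.

The batch condition is printed as $B\gtrsim\min(\sqrt{Vm},m)$, where $m=BT$ is the size of the dataset. The first alternative is $B\gtrsim VT$. The second stands for exact gradients, which we also cover.

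\subsection{Failure Modes of the Existing Statement}\label{sec:failure}
The examples are one-dimensional and use $\eta=1/L$. In the first three, honest gradients are exact, so Assumption 6 holds for every $\sigma>0$.

\paragraph{Example 1: the radius must shrink as the batch grows.}
Let all honest clients have loss $x^2/2$, and let $\beta N\ge1$ attackers send $x+\tau$. Every point is accepted at every step, so $v_l=x+\beta\tau$. From $x_0=-\beta\tau$ the model never moves, and $R_T=\beta^2\tau^2$. The printed radius does not depend on $T$, so \eqref{eq:claim} is false in both readings. The natural repair is $\tau=\sqrt{\delta\rho\Delta}$.

\paragraph{Example 2: this repair does not give an absolute constant.}
Take $\beta=0$ and one cluster made of three equal groups, with losses $\sin x$, $-\sin x$ and $6\sin x$. Then $A=2$ and $L=6$. Put $i$ in the first group and fix $\tau\le1$. While $\cos x\in[\tau/4,\tau/2]$, exactly the first two groups are accepted, and $v_l=3^{-l}\cos x$. If $\cos x_0=\tau/3$ and $3^l\ge T$, the model moves at most $\tau/12$ in total, so $R_T\ge\tau^2/16$. For $\tau^2=\rho\Delta$ and $B=VT$, this equals $\sqrt{V/T}$ times $\sigma\Delta/(16V)$, a factor that is unbounded as $\Delta/\sigma\to\infty$.

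\paragraph{Example 3: a growing radius needs a safeguard.}
The appendix of \cite{werner} uses a different radius, with $\tau^2\gtrsim\delta\rho\Delta+A^4\E\|\nabla\bar f\|^2$. Take two equal clusters with losses $(x\pm\Delta/2)^2/2$. The assumptions hold with $D=0$ and any $A$. For large $A$, the radius at $x_0=0$ exceeds $\Delta$. All points are accepted and $v_l=0$, so $R_T=\Delta^2/4$ for every $T$.

\paragraph{Example 4: the client's own noise leaves a remainder.}
Let $\beta=0$ and let all losses be $x^2/2$. Only client $i$ is noisy. Each of its samples has error $\pm H$ with probability $\sigma^2/(2H^2)$ for each sign, and no error otherwise, where $H>\max(\sigma,B\tau)$. Its batch error is then either zero or larger than $\tau$ in magnitude. In both cases $v_l=z_i$, so $\E|\nabla f(x_t)|^2=\rho^2$ for all $t\ge1$, however large $n$ and $\Delta$ are. This is of lower order in \eqref{eq:claim}, but it refutes the intermediate bound $\rho^2/n+\rho^3/\Delta$ in the original proof.

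\section{Proposed Analysis: Counting Stray Points}
Call a point stray if it is malicious or unusually far from its own mean. This does not depend on the iterates. While the center is within $\tau/2$ of the cluster mean, every non-stray member of the cluster is accepted and every non-stray outsider is rejected. Each stray changes a step by at most $2\tau/N$, whether or not it is accepted. So \eqref{eq:update} contracts at rate $1-\delta$, and the only remaining task is to count the strays. Throughout, $\Lambda=\min(l,N)$.

\subsection{Analysis of Threshold-Clustering}
\begin{theorem}\label{thm:cluster}
Let the honest points $z_j$ be independent, with means $\mu_j$ and $\E\|z_j-\mu_j\|^2\le\rho^2$. Put $\mu=\frac1n\sum_{j\in\Cl}\mu_j$. Suppose that $\beta\le\delta/16$ and that $\tau>0$ satisfies
\begin{equation}\label{eq:geometry}
\tau\ge80\rho,\qquad \|\mu_j-\mu\|\le\frac\tau8\ \ (j\in\Cl),\qquad \|\mu_j-\mu\|\ge\frac{4\tau}\delta\ \ (\text{honest }j\notin\Cl).
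\end{equation}
Then for every $l\ge1$ and every starting point $v_0$, which may depend on the data,
\[
\E\|v_l-\mu\|^2\lesssim\frac{\rho^2}{n}+\frac{\rho^4}{\tau^2}+\Big(\frac{\beta^2}{\delta^2}+(1-\delta)^{2l}\Big)\tau^2+\Lambda^2\,\E\big[\|v_0-\mu\|^2;\|v_0-\mu\|>\tau/2\big].
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:cluster}.
\end{proof}

\paragraph{Identically distributed clusters.}
Theorem 1 of \cite{werner} concerns i.i.d.\ clusters with variance at most $\sigma^2$ and means at least $\Delta\ge\sigma/(c\delta)$ apart. Take its radius $\tau=\sqrt{\delta\sigma\Delta}$, its step count, which ensures $(1-\delta)^l\le\sigma/\Delta$, and a start with $\|v_0-\mu\|\le\sigma$. Theorem~\ref{thm:cluster} with $\rho=\sigma$ gives
\[
\E\|v_l-\mu\|^2\lesssim\frac{\sigma^2}n+\frac{\sigma^3}{\delta\Delta}+\beta\sigma\Delta .
\]
This is their bound, with a factor $1/\delta$ made visible; their proof counts $\sum_q(1-\delta/2)^q$ as a constant. The factor is needed. Suppose the cluster's points equal $2\tau$ with probability $\sigma^2/(4\tau^2)$ and $0$ otherwise, and all other points are far away. Then $v_0=0$ never moves, and its squared error is $\sigma^3/(4\delta\Delta)$. Example 4 with $B=1$ shows that a start which is close only in mean square would not suffice.

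\subsection{Analysis of Federated-Clustering}
\paragraph{Choosing the radius.}
Call round $t$ \emph{shared} if, at $x=x_{t-1}$,
\begin{equation}\label{eq:shared}
A\|\nabla\bar f(x)\|+D\|\nabla f(x)\|\le c\delta\Delta,\qquad A\beta\le c\delta,\qquad \bar f(x)\le\bar f(x_{t'}),
\end{equation}
where $t'$ is the last shared round before $t$, or $0$ if there is none. Call the other rounds \emph{solo}. Set
\begin{equation}\label{eq:radius}
\tau_t=\begin{cases}\sqrt{\delta\rho\Delta}+8A\|\nabla\bar f(x_{t-1})\|&\text{in a shared round},\\ 0&\text{in a solo round}.\end{cases}
\end{equation}
In a solo round, \eqref{eq:update} returns the client's own gradient.

The original proof relies on versions of the first two conditions in \eqref{eq:shared}, although its theorem does not list them. The last step of its Lemma 12 needs the first in time-averaged mean square. Step (iii) of its Lemma 8 assumes a stronger form of the second. We test these conditions instead of assuming them. The third condition is automatic at $t=1$ and after any shared round, so every round is shared if the first two always hold. For example, when $A=D=0$ the rule is simply $\tau_t=\sqrt{\delta\rho\Delta}$.

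Let $s\le1$ be the expected fraction of solo rounds. With $\xi(x)=g_i(x)-\nabla f(x)$, define the tail variance
\[
r=\sup_x\E\big[\|\xi(x)\|^2;\|\xi(x)\|>\tfrac14\sqrt{\delta\rho\Delta}\big]\le\rho^2 .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions 4--7 and \eqref{eq:params} hold, and that $\max(1,A)\sigma\le c\delta\Delta$. For any batch size, Federated-Clustering with radius \eqref{eq:radius} satisfies
\begin{equation}\label{eq:fine}
R_T\lesssim\frac F{\eta T}+\max(1,A^2)\Big(\frac{\rho^2}n+\frac{\rho^3}{\delta\Delta}+\beta\rho\Delta+\Lambda^2r\Big)+s\rho^2 .
\end{equation}
In particular, if $B\ge VT$, then with $W=F/\eta+n\Lambda^2$,
\begin{equation}\label{eq:rate}
R_T\lesssim\sqrt{\frac{\max(1,A^2)(\sigma^2/n+\sigma^3/\Delta+\beta\sigma\Delta)}{T}}+\frac WT .
\end{equation}
If honest gradients are exact and we put $\rho=0$ in \eqref{eq:radius}, then $R_T\lesssim F/(\eta T)$.
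\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Three comments relate this to the original claim. 1) Since $\Lambda\le N$, the quantity $W$ is bounded independently of $T$, $B$ and $l$. Thus \eqref{eq:claim} holds with an absolute constant once $T\ge W^2/V$. The part $F/\eta$ of $W$ is what \cite{werner} drops, and the part $n\Lambda^2$ is additional. 2) When $r=s=0$, inequality \eqref{eq:fine} is the intermediate bound sought in \cite{werner}, again with $1/\delta$ made visible. Example 4 shows that some term in $r$ is needed. 3) If $\E\|\xi(x)\|^4\lesssim\rho^4$, then Markov's inequality gives $r\lesssim\rho^3/(\delta\Delta)$. For $\beta=s=0$ and large batches, the dominant noise term is then $\max(1,A^2)\rho^2/n$, which is the linear gain from collaboration.

\subsection{Using a Fixed Radius}
Like the radius in the original proof, rule \eqref{eq:radius} involves population quantities. If the constant in \eqref{eq:claim} may depend on the instance, these can be avoided. The only correction needed is then the one suggested by Example 1.

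\begin{theorem}\label{thm:fixed}
Suppose that Assumptions 6 and 7 hold and $\eta\le1/L$. With $\tau=\sqrt{\delta\rho\Delta}$ in every round,
\[
R_T\le\frac{2F}{\eta T}+2\rho^2+2\Lambda^2\delta\rho\Delta .
\]
Hence $B\ge VT$ gives $R_T\le K\sqrt{V/T}$ for all $T\ge1$, with $K$ independent of $T$, $B$ and $l$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:fixed}.
\end{proof}

This bound uses nothing about the clusters, because the growing batch already supplies the order $T^{-1/2}$. The gain from collaboration is expressed by \eqref{eq:fine}. By Example 2, $K$ cannot be absolute, even for large $T$.

\section{Conclusion}
Classifying the points before running Threshold-Clustering reduces its analysis to an affine recursion and the moments of a sum of independent indicators. Two applications of the descent inequality then give the convergence rate of Federated-Clustering. We have proved the theorem of \cite{werner} with a corrected radius, since the printed version is false. We have not treated its momentum variant, and we leave open whether a radius computed from the observed gradients alone attains \eqref{eq:fine}.

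\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:cluster}}\label{app:cluster}
\paragraph{Notation.} Translate so that $\mu=0$, and put $\xi_j=z_j-\mu_j$ for honest $j$.
\begin{itemize}
\item A point is \emph{stray} if it is malicious, or in $\Cl$ with $\|\xi_j\|>\tau/8$, or honest and outside $\Cl$ with $\|\xi_j\|>\tau/\delta$. By \eqref{eq:geometry}, non-stray points have norm at most $\tau/4$ in $\Cl$ and at least $3\tau/\delta$ outside $\Cl$.
\item $M$ is the number of strays and $X$ the number of honest strays, so $M\le X+\beta N$. The variable $X$ is a sum of independent indicators, and Chebyshev's inequality gives
\[
\lambda:=\E X\le(64n+\delta^2N)\rho^2/\tau^2\le65n\rho^2/\tau^2 .
\]
\item For $j\in\Cl$, put $y_j=\mu_j+\xi_j\one(\|\xi_j\|\le\tau/8)$, and let $\bar y$ be the average of these $n$ vectors. Then $\|y_j\|\le\tau/4$, and $y_j=z_j$ unless $j$ is stray.
\end{itemize}

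\begin{proof}[Proof of Theorem \ref{thm:cluster}]
If $\|v_0\|>\tau/2$, Lemma~\ref{lem:range} below gives $\|v_l\|\le\|v_0\|+\Lambda\tau\le3\Lambda\|v_0\|$. Otherwise Lemma~\ref{lem:path} applies. Squaring and taking expectations,
\[
\E\|v_l\|^2\lesssim\Lambda^2\E\big[\|v_0\|^2;\|v_0\|>\tfrac\tau2\big]+(1-\delta)^{2l}\tau^2
+\underbrace{\E\|\bar y\|^2}_{\Tau_1}+\underbrace{\frac{\tau^2}{n^2}\E M^2}_{\Tau_2}+\underbrace{\tau^2\E\big[M^4;M>\tfrac n8\big]}_{\Tau_3}.
\]
The following three bounds finish the proof.
\begin{itemize}
\item The vector $\bar y$ is the average of the independent vectors $\xi_j\one(\|\xi_j\|\le\tau/8)$, $j\in\Cl$. Each has second moment at most $\rho^2$. Since $\E\xi_j=0$, each has mean of norm at most $\E[\|\xi_j\|;\|\xi_j\|>\tau/8]\le8\rho^2/\tau$. So $\Tau_1\le\rho^2/n+64\rho^4/\tau^2$.
\item From $\E X^2\le\lambda+\lambda^2$ and $\beta N/n=\beta/\delta$, we get $\Tau_2\lesssim\rho^2/n+\rho^4/\tau^2+\beta^2\tau^2/\delta^2$.
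\item Since $\beta N\le n/16$, the event $M>n/8$ forces $X>n/16$ and $M\le2X$. Put $q=16e\lambda/n$, which is below $1/2$ because $\tau\ge80\rho$. For $k>n/16$, a union bound over $k$-element sets gives $\mathbb P(X=k)\le\lambda^k/k!\le(e\lambda/k)^k\le q^k$. Hence
\[
\Tau_3\le16\tau^2\sum_{k>n/16}k^4q^k\le\frac{256\tau^2}{n}\sum_{k\ge1}k^5q^k\lesssim\frac{\tau^2q}n\lesssim\frac{\rho^2}n.\qedhere
\]
\end{itemize}
\end{proof}

\begin{lemma}[Range of the Iterates]\label{lem:range}
For arbitrary points $z_j$, let $v_0$ lie in a closed ball of radius $R\ge0$. If at most $k$ points outside this ball are accepted during the first $l$ steps, then $v_l$ lies in the concentric ball of radius $R+\min(k,l)\tau$. In particular, $\|v_l-v_0\|\le\Lambda\tau$.
\end{lemma}
\begin{proof}
Maintain a concentric ball that contains the original ball and all points accepted so far. It contains the current iterate, which is a convex combination of $v_0$ and those points. It must grow only when an outside point is accepted for the first time, which happens in at most $\min(k,l)$ steps. Growth by $\tau$ then suffices, since accepted points are within $\tau$ of the current iterate. For the last claim, take $R=0$ and $k=N$.
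\end{proof}

\begin{lemma}[Pathwise Error]\label{lem:path}
If $\|v_0\|\le\tau/2$, then for every $l\ge1$,
\[
\|v_l\|\le\begin{cases}(1-\delta)^l\tau+\|\bar y\|+2\tau M/n&\text{if }M\le n/8,\\ 9M^2\tau&\text{if }M>n/8.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $M\le n/8$, so that $b:=\|\bar y\|+2\tau M/n\le\tau/2$. Suppose $\|v_{l-1}\|\le\tau/2$. Compare the $j$th summand of \eqref{eq:update} with $y_j-v_{l-1}$ if $j\in\Cl$, and with $0$ otherwise. The two agree unless $j$ is stray, and both always have norm at most $\tau$. Therefore
\[
\big\|v_l-(1-\delta)v_{l-1}-\delta\bar y\big\|\le\frac{2\tau M}N,
\qquad\text{so}\qquad
\|v_l\|\le(1-\delta)\|v_{l-1}\|+\delta b\le\frac\tau2 .
\]
By induction this holds at every step, and $\|v_l\|\le(1-\delta)^l\tau+b$.

Now let $M>n/8$, so $M\ge1$. We apply Lemma~\ref{lem:range} to the ball of radius $\tau/2$ about $0$. If $M>1/\delta$, then $N=n/\delta<8M^2$, and $\|v_l\|\le(N+\frac12)\tau\le9M^2\tau$.

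Suppose instead that $M\le1/\delta$. As long as every accepted point outside the ball is stray, the iterate has norm at most $(M+\frac12)\tau$. A point accepted at the next step then has norm at most $(M+\frac32)\tau<3\tau/\delta$, so it too is stray or inside the ball. By induction, $\|v_l\|\le(M+\frac12)\tau\le9M^2\tau$ for all $l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\paragraph{Notation.}
\begin{itemize}
\item $\E_t$ is expectation given the history before round $t$. This history determines $\tau_t$ and whether round $t$ is shared.
\item $G_t=\|\nabla\bar f(x_{t-1})\|$ and $\varepsilon=\rho^2/n+\rho^3/(\delta\Delta)+\beta\rho\Delta+\Lambda^2r$. Gradients in round $t$ are evaluated at $x_{t-1}$.
\end{itemize}
The radii are bounded, so Lemma~\ref{lem:range} and Assumptions 6 and 7 show inductively that each $x_t$ has a finite second moment. All expectations below are therefore finite.

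\begin{proof}[Proof of Theorem \ref{thm:main}]
For an $L$-smooth $h$ and $\eta\le1/L$, we have $h(x_t)\le h(x_{t-1})-\eta\langle\nabla h,u_t\rangle+\frac\eta2\|u_t\|^2$. Completing the square gives
\begin{equation}\label{eq:descent}
\|\nabla h\|^2\le\frac2\eta\big(h(x_{t-1})-h(x_t)\big)+\|u_t-\nabla h\|^2 .
\end{equation}

\emph{Error in a shared round.} We apply Theorem~\ref{thm:cluster} given the history, with $\mu_j=\nabla f_j$ and $\mu=\nabla\bar f$. From $\rho\le c\delta\Delta$ and \eqref{eq:shared},
\[
100\rho\le\tau_t\le(\sqrt c+8c)\delta\Delta\le\delta\Delta/8 .
\]
For $j\in\Cl$, Assumption 4 gives $\|\mu_j-\mu\|\le AG_t\le\tau_t/8$. For honest $j\notin\Cl$, Assumptions 4 and 5 give
\[
\|\mu_j-\mu\|\ge\Delta-D\|\nabla f\|-AG_t\ge\Delta/2\ge4\tau_t/\delta .
\]
So \eqref{eq:geometry} holds, and
\begin{align*}
\E_t\|u_t-\nabla\bar f\|^2
&\overset{(i)}{\lesssim}\frac{\rho^2}n+\frac{\rho^3}{\delta\Delta}+\Big(\frac{\beta^2}{\delta^2}+\frac{\sigma^2}{B\Delta^2}\Big)\big(\delta\rho\Delta+A^2G_t^2\big)+\Lambda^2r\\
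&\overset{(ii)}{\lesssim}\varepsilon+c^2\min(1,A^2)G_t^2 .
\end{align*}
The two steps hold for the following reasons.
\begin{itemize}
\item (i) By \eqref{eq:params}, $(1-\delta)^{2l}\le\sigma^2/(B\Delta^2)$. Also $\|v_0-\mu\|\le\tau_t/8+\|\xi\|$, where $\xi=\xi(x_{t-1})$. So on the event $\|v_0-\mu\|>\tau_t/2$ we have $\|\xi\|>\tau_t/4$ and $\|v_0-\mu\|\le2\|\xi\|$. The last expectation in Theorem~\ref{thm:cluster} is thus at most $4r$.
\item (ii) Both $\beta/\delta$ and $\sigma/\Delta$ are at most $c/\max(1,A)$, which bounds the coefficient of $G_t^2$. The rest of the product is at most $\beta\rho\Delta+\rho^3/\Delta$.
\end{itemize}
The implied constants do not depend on $c$. We now fix $c$ small enough that, for an absolute constant $C$,
\begin{equation}\label{eq:oneround}
\E_t\|u_t-\nabla\bar f\|^2\le C\varepsilon+\tfrac12\min(1,A^2)G_t^2 .
\end{equation}

\emph{Descent on $\bar f$.} By the third condition in \eqref{eq:shared}, the decreases of $\bar f$ telescope:
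\[
\sum_{t\text{ shared}}\big(\bar f(x_{t-1})-\bar f(x_t)\big)\le\sum_{t\text{ shared}}\big(\bar f(x_{t'})-\bar f(x_t)\big)\le\bar f(x_0)-\inf\bar f .
\]
Sum \eqref{eq:descent} with $h=\bar f$ over the shared rounds $t\le T$, take expectations and use \eqref{eq:oneround}. Moving the terms $\frac12G_t^2$ to the left gives
\begin{equation}\label{eq:barf}
\E\sum_{t\text{ shared}}G_t^2\le\frac4\eta\big(\bar f(x_0)-\inf\bar f\big)+2C\varepsilon T .
\end{equation}

\emph{Descent on $f$.} In a solo round, $\E_t\|u_t-\nabla f\|^2\le\rho^2$. In a shared round, \eqref{eq:oneround} and Assumption 4 give $\E_t\|u_t-\nabla f\|^2\le2C\varepsilon+3A^2G_t^2$. Summing \eqref{eq:descent} with $h=f$ over all rounds,
\[
TR_T\le\frac2\eta\big(f(x_0)-\inf f\big)+s\rho^2T+2C\varepsilon T+3A^2\,\E\sum_{t\text{ shared}}G_t^2 .
\]
Substituting \eqref{eq:barf} proves \eqref{eq:fine}.

\emph{Batch size.} If $B\ge VT$, then $\max(1,A^2)\beta\rho\Delta\le V/\sqrt B\le\sqrt{V/T}$. Each other noise term in \eqref{eq:fine} is at most
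\[
\max(1,A^2)\Lambda^2\rho^2\le n\Lambda^2V/B\le n\Lambda^2/T,
\]
which proves \eqref{eq:rate}.

With exact gradients, the same argument runs with $\rho=\varepsilon=0$. A shared round may then have $\tau_t=0$. In that case $AG_t=0$ and $u_t=\nabla f=\nabla\bar f$, so \eqref{eq:oneround} still holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
\begin{proof}
Lemma~\ref{lem:range} gives $\|u_t-\nabla f\|\le\|\xi(x_{t-1})\|+\Lambda\tau$, so $\E\|u_t-\nabla f\|^2\le2\rho^2+2\Lambda^2\delta\rho\Delta$. Summing \eqref{eq:descent} with $h=f$ proves the first claim. Since $\rho\le\sigma/\sqrt{VT}$ and $\Lambda\le N$, the second claim holds with
\[
K=\frac{2F}{\eta\sqrt V}+\frac{2\sigma^2}{V^{3/2}}+\frac{2N^2\delta\sigma\Delta}{V}.\qedhere
\]
\end{proof}

\end{document}
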